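# Limits of Simplicial Branching for Quadratically Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linderoth proposed relaxing bilinear terms over triangles as well as rectangles, and compared these shapes by their errors for a single term. We bound what any change of shape can achieve when terms share variables. Let $n$ variables range over the unit cube, each occurring in $d$ products, and let every product be relaxed with error at most $\epsilon$ on both sides. A uniform grid uses about $(4\epsilon)^{-n/2}$ cells. If all products of distinct variables are present, every piecewise convex relaxation needs at least half this number, and one half is attained as $\epsilon\to0$ in every dimension. For each $d$ we find the largest possible saving up to a factor $O(n\log n)$. Triangles with envelope errors at most $\epsilon$ save nothing once $d\ge2$. Finally, on random bilinear programs of large degree, we show that two-variable branching with termwise envelopes and pruning by bound cannot improve the exponential rate of a fixed uniform grid.

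## 1. Introduction

We study how many cells are needed to relax the quadratically constrained quadratic program (QCQP)

$$\min\{q_0(x)\mid q_k(x)\ge b_k\ \forall k\in M,\ x\in[0,1]^n\}$$

when its nonlinear terms are the products $x_ix_j$ indexed by the edges of a simple graph $G=(I,E)$, $I=\{1,\dots,n\}$. Throughout, $G$ is $d$-regular with $d\ge1$.

The classical method replaces each product by a variable $z_{ij}$, bounds it by the envelopes of $x_ix_j$ over a rectangle, and subdivides the rectangles [1, 15]. Linderoth [12] added eight types of triangles and computed their envelope errors. His Example 3 shows that cutting a square into four triangles gives a smaller maximum gap than cutting it into four squares. He proposed using the error formulae to design better partitions. Those formulae concern one product, but a cell must serve all the products in which a variable occurs.

The single product has since been studied closely. Pottmann et al. [17] found the best triangles for interpolating $xy$. Atariah, Rote and Wintraecken [2] and Burlacu, Hager and Hildebrand [6] treated approximations that need not interpolate, and Ploussard et al. [16] used squares rotated by $45^\circ$. For dense problems, Beach et al. [3] reach error $2^{-2L-2}$ with $nL$ binary variables, and show that uniform breakpoints minimize volume within their formulations. Boland et al. [4] showed that the root relaxation is weak when the coefficients are random signs. We know of no earlier sharp bound for cells of arbitrary shape and products that share variables.

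Our first results concern relaxations with error at most $\epsilon$ in every product over the whole cube. We measure their saving against the count $(4\epsilon)^{-n/2}$ of the uniform grid.

- For the complete graph, arbitrary convex pieces save at most a factor $2$, and this is attained as $\epsilon\to0$ (Theorem 5). The bound follows from an exact isodiametric inequality (Theorem 4).
- For every $d$-regular graph, the saving is at most $\big(4^d/\binom{2d}{d}\big)^{n/(2d)}$. For small $\epsilon$, disjoint copies of $K_{d,d}$ attain this within a factor $O(n\log n)$ (Theorem 6).
- Triangles with lower and upper envelope errors at most $\epsilon$ save nothing when $d\ge2$. If error is measured by the gap between the envelopes, Linderoth's triangles save nothing when $d\ge5$. Both thresholds are best possible when cells may overlap (Theorem 7).

A branch-and-bound algorithm need not be accurate in every product, and Linderoth's rule improves only the violated side of an envelope. Theorem 8 allows for this. It gives a lower bound on the number of leaves for all rules that branch on two-variable inequalities, use termwise envelopes, and prune by bound. For random signs, large $d$, and the tolerance of a fixed uniform grid, the bound matches the exponential rate of that grid.

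Section 2 reduces the counting of pieces to a volume problem. Section 3 solves that problem for symmetric graphs, and Section 4 treats regular graphs and triangles. Section 5 deals with branch-and-bound.

## 2. Piecewise Relaxations for QCQP

We keep the notation of [12]. For a compact convex $\Gamma\subset\mathbb R^2$, the convex and concave envelopes of $xy$ are $\mathrm{vexxy}_\Gamma$ and $\mathrm{cavxy}_\Gamma$, and

$$\phi_L(\Gamma)=\max_\Gamma(xy-\mathrm{vexxy}_\Gamma),\quad \phi_U(\Gamma)=\max_\Gamma(\mathrm{cavxy}_\Gamma-xy),\quad \phi(\Gamma)=\max_\Gamma(\mathrm{cavxy}_\Gamma-\mathrm{vexxy}_\Gamma).$$

We write $S_{ij}$ for the projection of $S\subset\mathbb R^n$ onto the coordinates $(i,j)$, and put

$$h\stackrel{\rm def}{=}2\sqrt\epsilon,\qquad \Pi(x)\stackrel{\rm def}{=}\big(x,(x_ix_j)_{ij\in E}\big).$$

### 2.1. Pieces and Small Sets

**Definition 1.** *An $\epsilon$-relaxation is a finite family of convex sets in $\mathbb R^n\times\mathbb R^E$, called pieces, such that*

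- *their union contains $\Pi(x)$ for every $x\in[0,1]^n$, and*
- *every point $(x,z)$ of every piece satisfies $|z_{ij}-x_ix_j|\le\epsilon$ for all $ij\in E$.*

*The least possible number of pieces is $N_G(\epsilon)$.*

The second condition is the product tolerance of [12, Definition 1]. Pieces may overlap, and they may couple the products, for instance through semidefinite constraints. A convex formulation with $b$ binary variables has at most $2^b$ pieces.

A rectangle has $\phi_L=\phi_U=\phi/2=\mathrm{area}/4$. The uniform grid therefore gives $N_G(\epsilon)\le\lceil1/h\rceil^n$, and we take $h^{-n}$ as the reference count.

**Definition 2.** *A set $S\subset\mathbb R^n$ is $h$-small if*

$$|(p_i-q_i)(p_j-q_j)|\le h^2\qquad\forall p,q\in S,\ \forall ij\in E.$$

*The supremum of the volumes of compact $1$-small sets is $V(G)$.*

**Lemma 1.** $N_G(\epsilon)\ge h^{-n}/V(G)$.

*Proof.* We may assume that the pieces are closed. For a piece $C$, the set $S=\{x\in[0,1]^n\mid\Pi(x)\in C\}$ is compact. If $p,q\in S$, then $C$ contains the midpoint of $\Pi(p)$ and $\Pi(q)$. The error at that midpoint is

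$$\frac{p_ip_j+q_iq_j}{2}-\frac{p_i+q_i}{2}\cdot\frac{p_j+q_j}{2}=\frac{(p_i-q_i)(p_j-q_j)}4.\tag{1}$$

Thus $S$ is $h$-small and has volume at most $h^nV(G)$. These sets cover the cube. □

Midpoint arguments of this kind are standard for mixed-integer convex formulations [14].

### 2.2. Three Known Results

The first result is the multiplicative form of the Prékopa–Leindler inequality. It follows by applying that inequality to the functions $u\mapsto e^{u_1+\dots+u_n}\mathbf 1_{A_k}(e^{u_1},\dots,e^{u_n})$. Bollobás and Leader [5] used coordinatewise geometric means in this way for unconditional bodies.

**Theorem 1 (Prékopa and Leindler).** *Let $A_1,\dots,A_r\subset\mathbb R^n_+$ be compact. The points $y$ with $y_i=(x^1_i\cdots x^r_i)^{1/r}$ for all $i$, where $x^k\in A_k$, form a set of volume at least $\prod_k\mathrm{vol}(A_k)^{1/r}$.*

**Theorem 2 (Finner [8]).** *Suppose every $i\in I$ belongs to exactly $d$ of the sets $J_1,\dots,J_r\subset I$. For nonnegative measurable functions $g_k$ on $\mathbb R^{J_k}$,*

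$$\int_{\mathbb R^n}\prod_kg_k(x_{J_k})\,dx\le\prod_k\Big(\int_{\mathbb R^{J_k}}g_k^d\Big)^{1/d}.$$

**Theorem 3 (Rogers [18], Rogers and Zong [19]).** *Let $n\ge2$ and $\vartheta_n=n\ln n+n\ln\ln n+5n$. A convex body $A\subset\mathbb R^n$ can be covered by at most $\vartheta_n\,\mathrm{vol}(A-B)/\mathrm{vol}(B)$ translates of a convex body $B$.*

### 2.3. Symmetrization

A set $D\subset\mathbb R^n_+$ is *down-closed* if $x\in D$ and $0\le y\le x$ imply $y\in D$. The Steiner symmetrization $\sigma_k$ replaces each nonempty section parallel to the $k$th axis by a closed interval of the same measure centered at $x_k=0$. It preserves compactness and volume. For compact $S\subset\mathbb R^n$, define

$$S^*\stackrel{\rm def}{=}2\big((\sigma_n\cdots\sigma_1S)\cap\mathbb R^n_+\big).$$

**Lemma 2.** *The set $S^*$ is compact and down-closed, and has the volume of $S$. Moreover:*

*(i) If $S$ is $1$-small, then $D=S^*$ satisfies*

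$$(p_i+q_i)(p_j+q_j)\le4\qquad\forall p,q\in D,\ \forall ij\in E.\tag{2}$$

*(ii) If $i<j$ and $S_{ij}$ lies in a compact set $\Gamma\subset\mathbb R^2$, then $(S^*)_{ij}\subset\Gamma^*$.*

*Proof.* After $\sigma_i$ is applied, membership is preserved when $x_i$ is replaced by a number of no larger absolute value. The sections in any other direction are then nested as $|x_i|$ decreases, so later symmetrizations keep this property. Hence $\sigma_n\cdots\sigma_1S$ has the property in every coordinate, which gives the first assertion.

For (i), we check that $\sigma_k$ preserves $1$-smallness. Let $p,q\in\sigma_kS$. Let $A,B\subset\mathbb R$ be the corresponding sections of $S$, with measures $a,b$. Since

$$(\max A-\min B)+(\max B-\min A)\ge a+b,$$

there are $p',q'\in S$ that agree with $p,q$ outside coordinate $k$ and satisfy $|p'_k-q'_k|\ge(a+b)/2\ge|p_k-q_k|$. Thus $\sigma_kS$ is $1$-small. For $p,q\in S^*$, both $p/2$ and $-q/2$ lie in $\sigma_n\cdots\sigma_1S$, and (2) follows.

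For (ii), a symmetrization in a direction other than $i$ or $j$ leaves the projection unchanged. In direction $i$ or $j$, each section of the set is contained in the corresponding section of its projection. So the projection of the symmetrized set lies in the symmetrized projection. □

## 3. The Best Cells

Our candidate for the largest $1$-small set is

$$W_G\stackrel{\rm def}{=}\{x\in\mathbb R^n\mid |x_i|+|x_j|\le1\ \forall ij\in E\},\qquad v(G)\stackrel{\rm def}{=}\mathrm{vol}(W_G).$$

It is $1$-small by the inequality of arithmetic and geometric means. It has the same volume as

$$W_G^+=\{x\in\mathbb R^n_+\mid x_i+x_j\le2\ \forall ij\in E\}.$$

For $t\in[0,1]^n$, call $i$ a *local maximum* if $t_i>t_j$ for all neighbors $j$ of $i$. Let $\mathrm{lm}(t)$ be the number of local maxima.

**Lemma 3.** *We have $v(G)=\int_{[0,1]^n}2^{\mathrm{lm}(t)}dt\ge2^{n/(d+1)}$. Furthermore,*

$$v(K_n)=2,\qquad v(K_{d,d})=\beta_d\stackrel{\rm def}{=}4^d\Big/\binom{2d}d.$$

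*Proof.* Describe $x\in[0,2]^n$ by $t_i=\min\{x_i,2-x_i\}$ and $J=\{i\mid x_i>1\}$. Outside a null set, $x\in W_G^+$ exactly when every element of $J$ is a local maximum of $t$. This gives the integral. Each vertex is a local maximum with probability $1/(d+1)$, so Jensen's inequality gives the lower bound.

In $K_n$ there is almost surely one local maximum. For $K_{d,d}$, integrating over the largest coordinate $s$ on one side gives $d\int_0^2s^{d-1}(2-s)^d\,ds=\beta_d$. □

### 3.1. An Isodiametric Inequality

Call $G$ *reversible* if the ends of each edge are exchanged by some automorphism. Complete graphs, $K_{d,d}$, cycles, toroidal grids and hypercubes are reversible, as are disjoint copies of any one of them.

**Theorem 4.** *If $G$ is reversible, every compact $D\subset\mathbb R^n_+$ satisfying (2) has volume at most $v(G)$. Consequently $V(G)=v(G)$.*

*Proof.* Let $\mathcal A$ be the automorphism group of $G$, and let $r=|\mathcal A|$. Apply Theorem 1 to the $r$ permuted copies $\{(x_{a(1)},\dots,x_{a(n)})\mid x\in D\}$, $a\in\mathcal A$. The points $y$ of the form

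$$y_i=\prod_{a\in\mathcal A}\big(x^a_{a(i)}\big)^{1/r}\quad(i\in I),\qquad x^a\in D,$$

fill a set of volume at least $\mathrm{vol}(D)$. It suffices to show that they lie in $W_G^+$.

Fix an edge $ij$ and an automorphism $\tau$ exchanging its ends. Reindexing by $a\mapsto a\tau$ gives

$$y_j=\prod_a\big(x^{a\tau}_{a(i)}\big)^{1/r},\qquad y_i=\prod_a\big(x^{a\tau}_{a(j)}\big)^{1/r}.$$

The geometric mean is superadditive, so

$$y_i+y_j\le\prod_a\big(x^a_{a(i)}+x^{a\tau}_{a(i)}\big)^{1/r}\quad\text{and}\quad y_j+y_i\le\prod_a\big(x^a_{a(j)}+x^{a\tau}_{a(j)}\big)^{1/r}.$$

Multiply these two inequalities. For each $a$, apply (2) to the points $x^a,x^{a\tau}$ and the edge $a(i)a(j)$. This gives $(y_i+y_j)^2\le4$, so $y\in W_G^+$.

Lemma 2(i) now gives $V(G)\le v(G)$, and $W_G$ attains this value. □

### 3.2. A Matching Relaxation

For $c\in\mathbb R^n$, write $u=x-c$. Let $C(c)$ be the set of $(x,z)$ satisfying

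$$\frac{(u_i+u_j)^2}4-\epsilon\ \le\ z_{ij}-c_ix_j-c_jx_i+c_ic_j\ \le\ \epsilon-\frac{(u_i-u_j)^2}4\qquad\forall ij\in E.\tag{3}$$

This set is convex and, like the relaxations of [12], second-order cone representable. Subtracting $u_iu_j$ throughout turns (3) into

$$\frac{(u_i-u_j)^2}4-\epsilon\ \le\ z_{ij}-x_ix_j\ \le\ \epsilon-\frac{(u_i+u_j)^2}4.$$

So every point of $C(c)$ has errors at most $\epsilon$, and $\Pi(x)\in C(c)$ exactly when $x\in c+hW_G$. Every cover of the cube by translates of $hW_G$ therefore yields an $\epsilon$-relaxation. Since $W_G\subset[-1,1]^n$, Lemma 1 and Theorem 3 give

$$\frac{h^{-n}}{V(G)}\ \le\ N_G(\epsilon)\ \le\ \vartheta_n(1+2h)^n\,\frac{h^{-n}}{v(G)}.\tag{4}$$

For reversible $G$ and $h\le1/n$, this determines $N_G(\epsilon)$ within a factor $O(n\log n)$. For complete graphs that factor can be removed as $\epsilon\to0$.

**Theorem 5.** *For all $n\ge2$ and $\epsilon>0$,*

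$$\tfrac12h^{-n}\le N_{K_n}(\epsilon)\le\tfrac12\big(\lceil1/h\rceil+1\big)^n.$$

*In particular, $(4\epsilon)^{n/2}N_{K_n}(\epsilon)\to1/2$ as $\epsilon\to0$, for every fixed $n$.*

*Proof.* The lower bound follows from Lemmas 1 and 3 and Theorem 4.

Let $m=\lceil1/h\rceil$. Split the points $c\in\{0,1/m,\dots,1\}^n$ according to the parity of $m\sum_ic_i$, and keep a class with at most $(m+1)^n/2$ points. Given $x\in[0,1]^n$, round it to a nearest grid point $c$. Then $|u_i|\le1/(2m)$ for all $i$, so $x\in c+hW_G$.

If $c$ has the wrong parity, choose $k$ with $|u_k|$ largest. Move $c_k$ to the other end of a grid interval of $[0,1]$ containing both $c_k$ and $x_k$. The parity changes, and $|u_k|$ becomes $1/m-|u_k|$. By the choice of $k$, all sums $|u_i|+|u_j|$ with $i\ne j$ remain at most $1/m\le h$. Thus the translates centered in the chosen class cover the cube. □

The cells in this proof are the Voronoi cells of the checkerboard lattice, and the rounding rule is that of Conway and Sloane [7].

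*Example 1.* The optimal cells are rotated squares for $n=2$, rhombic dodecahedra for $n=3$, and regular 24-cells for $n=4$. For $\epsilon=2^{-2L-2}$, Theorem 5 shows that every mixed-binary convex $\epsilon$-relaxation for $K_n$ has at least $nL-1$ binary variables. The count $nL$ of [3] is therefore within one of optimal, even when no squared terms are present.

## 4. Strength of Cell Shapes on Regular Graphs

For a compact down-closed $D\subset\mathbb R^2_+$, define

$$\mu_d(D)\stackrel{\rm def}{=}d^2\int_D(st)^{d-1}ds\,dt=\mathrm{vol}\{(a,b)\in\mathbb R_+^d\times\mathbb R_+^d\mid(\max_ka_k,\max_kb_k)\in D\}.\tag{5}$$

The next lemma adapts a known argument to constraints that vary from edge to edge. Its first step is Zhao's bipartite swapping trick [20]. Its second is the proof by Lubetzky and Zhao [13] of the inequality of Kahn [10] and Galvin and Tetali [9].

**Lemma 4.** *For each edge $ij$, let $D^{ij}\subset\mathbb R^2_+$ be compact and down-closed, with transpose $D^{ji}$. Then $X=\{x\in\mathbb R^n_+\mid(x_i,x_j)\in D^{ij}\ \forall ij\in E\}$ satisfies*

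$$\mathrm{vol}(X)\le\prod_{ij\in E}\mu_d(D^{ij})^{1/d^2}.$$

*Proof.* Let $Y$ be the set of $(x,y)\in\mathbb R^{2n}_+$ with $(x_i,y_j)\in D^{ij}$ for every ordered adjacent pair $(i,j)$. We first show that $\mathrm{vol}(X)^2\le\mathrm{vol}(Y)$.

Outside a null set, a point $(x,y)$ is described by $l_i=\min\{x_i,y_i\}$, $u_i=\max\{x_i,y_i\}$ and $s_i=\mathrm{sign}(x_i-y_i)$. Fix $l$ and $u$. Call an edge *tight* if $(u_i,u_j)\notin D^{ij}$. By down-closedness, the other edges restrict neither $X\times X$ nor $Y$.

Suppose that some sign vector $s^0$ gives a point of $X\times X$. Every such sign vector differs at the two ends of each tight edge. In particular, $(u_i,l_j)$ and $(l_i,u_j)$ both lie in $D^{ij}$ for each tight edge. If $s$ gives a point of $X\times X$, the coordinatewise product $ss^0$ agrees at the ends of each tight edge, and so gives a point of $Y$. The map $s\mapsto ss^0$ is injective. Integrating the numbers of sign vectors over $l,u$ proves the claim.

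Now let $J_j$ be the set of neighbors of $j$. Let $g_j(x_{J_j})$ be the length of $\{t\mid(x_i,t)\in D^{ij}\ \forall i\in J_j\}$, which is empty or an interval starting at zero. Theorem 2 gives

$$\mathrm{vol}(Y)=\int\prod_jg_j\le\prod_j\Big(\int g_j^d\Big)^{1/d}.$$

Let $\ell_{ij}(t)$ be the length of $\{s\mid(s,t)\in D^{ij}\}$. By Fubini's theorem and Hölder's inequality,

$$\int g_j^d=d\int_0^\infty t^{d-1}\prod_{i\in J_j}\ell_{ij}(t)\,dt\le\prod_{i\in J_j}\Big(d\int_0^\infty t^{d-1}\ell_{ij}(t)^d\,dt\Big)^{1/d}=\prod_{i\in J_j}\mu_d(D^{ij})^{1/d}.$$

Each edge occurs twice in the resulting bound on $\mathrm{vol}(Y)$. Taking square roots completes the proof. □

### 4.1. Arbitrary Shapes

**Theorem 6.** *Every $d$-regular graph satisfies*

$$2^{n/(d+1)}\le V(G)\le\beta_d^{\,n/(2d)}.$$

*Disjoint copies of $K_{d+1}$ attain the lower bound, and disjoint copies of $K_{d,d}$ attain the upper bound. Hence*

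$$N_G(\epsilon)\ge\beta_d^{-n/(2d)}h^{-n},$$

*and this is tight within a factor $O(n\log n)$ for disjoint copies of $K_{d,d}$ when $h\le1/n$.*

*Proof.* The lower bound on $V(G)$ follows from Lemma 3. Let $S$ be compact and $1$-small, and let $D=S^*$. For an edge $ij$, consider the subset of $\mathbb R_+^{2d}$ associated with $D_{ij}$ in (5). Each of its points has $(a_k,b_l)\in D_{ij}$ for all $k,l$. By Lemma 2(i), this subset satisfies (2) for the graph $K_{d,d}$.

Theorem 4 gives $\mu_d(D_{ij})\le\beta_d$. Lemma 4 then gives $\mathrm{vol}(S)\le\beta_d^{|E|/d^2}$, and $|E|=nd/2$.

The equality cases follow from Theorem 4 and Lemma 3, since $v$ is multiplicative over components. The statements about $N_G$ follow from (4). □

The upper bound for the particular polytope $W_G$ is due to Zhao [20, Section 6]. Theorem 6 extends it to all compact $1$-small sets, convex or not. Since $\beta_d\le2\sqrt d$, the saving per variable is a factor $1+O(\log d/d)$ as $d$ grows.

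### 4.2. Triangles and Rectangles

We now consider cells of the form used in [12]:

$$F=\{x\in\mathbb R^n\mid(x_i,x_j)\in\Gamma_{ij}\ \forall ij\in E\},$$

where each $\Gamma_{ij}$ is a triangle or an axis-parallel rectangle. Let $T(F)$ be the number of triangles among them. We impose one of two accuracy conditions, both of which the cube of side $h$ meets with equality.

- **(A)** The triangles are arbitrary, and $\phi_L(\Gamma_{ij}),\phi_U(\Gamma_{ij})\le\epsilon$ for all edges. Put $\kappa=\sqrt5$.
- **(B)** Each triangle is cut from an axis-parallel rectangle by one or both diagonals, as in [12], and $\phi(\Gamma_{ij})\le2\epsilon$ for all edges. Put $\kappa=3/2+\sqrt2$.

**Theorem 7.** *Under either condition,*

$$\mathrm{vol}(F)\le h^n\left(\kappa^d\Big/\binom{2d}d\right)^{T(F)/d^2}.\tag{6}$$

*The ratio in parentheses is less than one under (A) if $d\ge2$, and under (B) if $d\ge5$. In these cases, every cover of the unit cube by such cells has at least $h^{-n}$ members.*

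*Proof.* We may assume that all regions have positive area. A rectangle satisfying either condition has area at most $h^2$. We claim that a triangle has area at most $\kappa h^2/2$.

Under (A), this is the bound of [17], which has the following short proof. Let $q_1,q_2,q_3$ be the products of the two coordinates of the three side vectors. By (1), $|q_k|\le h^2$. Expanding the determinant gives

$$(2\,\mathrm{area})^2=q_1^2+q_2^2+q_3^2-2(q_1q_2+q_1q_3+q_2q_3).$$

The right side is convex in each $q_k$ separately. Its maximum is thus attained with all $q_k=\pm h^2$, and equals $5h^4$.

Under (B), the formulae of [12, Section 5] give $\phi=\mathrm{area}/2$ for half of a rectangle, and $\phi=(6-4\sqrt2)\,\mathrm{area}$ for a quarter. Since $\kappa=1/(6-4\sqrt2)>2$, the claim follows.

Next we symmetrize. If $\Gamma$ is a rectangle, then $\Gamma^*$ is a congruent rectangle with a corner at zero, so $\mu_d(\Gamma^*)=\mathrm{area}(\Gamma)^d\le h^{2d}$.

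If $\Gamma$ is a triangle, let $a$ be the length of its longest horizontal section and $b$ its vertical extent. Its area is $ab/2$. For $0<s\le a$, the heights at which the section has length at least $s$ form an interval of length $b(1-s/a)$. Hence $\Gamma^*=\{(s,t)\ge0\mid s/a+t/b\le1\}$, and

$$\mu_d(\Gamma^*)=d\int_0^bt^{d-1}a^d(1-t/b)^d\,dt=\frac{(ab)^d}{\binom{2d}d}\le h^{2d}\frac{\kappa^d}{\binom{2d}d}.\tag{7}$$

Lemmas 2(ii) and 4 now give (6).

Finally, $5<\binom42=6$ and $(3/2+\sqrt2)^5<211<\binom{10}5=252$. The ratio in (6) decreases with $d$, because $\binom{2d+2}{d+1}/\binom{2d}d\ge3>\kappa$. □

*Example 2.* Both thresholds are best possible for covers. Under (A) with $d=1$, the triangles of [17] have area $\sqrt5h^2/2>h^2$ and tile the plane.

Under (B), take $d\le4$ and let $G$ consist of copies of $K_{d,d}$. On every edge use the triangle with vertices $(0,0)$, $(a,0)$, $(a/2,a/2)$, where $a^2=2\kappa h^2$. Take the first coordinate always from the same side of the bipartition. The horizontal sections of this triangle are nested, so the volume contributed by each copy is the integral in (7). Thus (6) is an equality.

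Since $\kappa^4>72>\binom84=70$, the ratio $\mathrm{vol}(F)/h^n$ grows exponentially with $n$. By Theorem 3, fewer than $h^{-n}$ translates of $F$ cover the cube when $n$ is large and $h\le1/n$.

## 5. Branch-and-Bound with Two-Variable Branching

Consider the problem

$$f^*=\min_{x\in[0,1]^n}f(x),\qquad f(x)=\sum_{ij\in E}a_{ij}(x_i-\tfrac12)(x_j-\tfrac12),\quad a_{ij}\in\{-1,1\},\tag{BP}$$

and let $\omega=(\max_{[0,1]^n}f-f^*)/|E|$.

A *pairwise cell* is a set $P=\{x\in[0,1]^n\mid(x_i,x_j)\in\Gamma_{ij}\ \forall i<j\}$, where the $\Gamma_{ij}$ are arbitrary closed convex sets in the plane. The pairs need not be edges. Let $\mathrm{lb}(P)$ be the minimum of the objective after each $x_ix_j$ is replaced by $z_{ij}$, subject to

$$x\in P,\qquad \mathrm{vexxy}_{P_{ij}}(x_i,x_j)\le z_{ij}\le\mathrm{cavxy}_{P_{ij}}(x_i,x_j)\quad\forall ij\in E.$$

The envelopes are taken over the exact projections of $P$. This bound is therefore at least as strong as the linear and conic bounds of [12].

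**Definition 3.** *An $\epsilon$-certificate for (BP) is a finite cover of $[0,1]^n$ by pairwise cells $P$ with $\mathrm{lb}(P)\ge f^*-\epsilon|E|$.*

Suppose an algorithm branches on two-variable linear inequalities, uses these bounds or weaker ones, and discards a region only if it is empty or its bound is within $\epsilon|E|$ of the incumbent value or above it. Then its nonempty leaves form an $\epsilon$-certificate, whatever its branching and node selection rules. The grid of $m^n$ cubes is a certificate for $\epsilon=1/(4m^2)$. The definition does not cover cuts that couple several products, or reductions based on optimality conditions, such as restricting (BP) to vertices.

### 5.1. A Point Where Most Envelopes Are Weak

The error of a bound is a sum of errors at one common point. The following elementary property of pairwise cells supplies that point.

**Lemma 5.** *A nonempty pairwise cell contains the center of its bounding box.*

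*Proof.* A point belongs to the cell $P$ if all its coordinate pairs belong to the projections $P_{ij}$. So it suffices to treat a compact convex planar set, which we translate to have bounding box $[-a,a]\times[-b,b]$.

If the set misses zero, some function $\lambda s+\nu t$ is positive on it. By symmetry, assume $|\lambda|a\ge|\nu|b$. The set has a point with $\lambda s=-|\lambda|a$. At that point the function is at most zero, a contradiction. □

For $x\in P$, let $e_{ij}(x)$ be the smaller of the two envelope errors $x_ix_j-\mathrm{vexxy}_{P_{ij}}$ and $\mathrm{cavxy}_{P_{ij}}-x_ix_j$ at $(x_i,x_j)$. Put

$$\theta\stackrel{\rm def}{=}\sqrt{8\ln d/d},$$

which is less than one for $d\ge27$. The next proof is a density-increment argument, in the spirit of the container method of Kleitman and Winston [11].

**Lemma 6.** *If $d\ge27$, every pairwise cell $P$ of positive volume contains a point $c$ with*

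$$\frac4{|E|}\sum_{ij\in E}e_{ij}(c)\ \ge\ (1-\theta)\,\mathrm{vol}(P)^{2/((1-\theta)^2n)}.$$

*Proof.* Choose an axis-parallel box $B\subset[0,1]^n$ maximizing $\mathrm{vol}(P\cap B)/\mathrm{vol}(B)^\theta$. This ratio is at most $\mathrm{vol}(B)^{1-\theta}$, so it extends continuously by zero to degenerate boxes, and the maximum exists. Comparison with the unit cube gives

$$\mathrm{vol}(B)^{1-\theta}\ge\mathrm{vol}(P).\tag{8}$$

By maximality, $B$ is the bounding box of the pairwise cell $Q=P\cap B$. Let $w_i\in(0,1]$ be its side lengths and $c$ its center. Lemma 5 gives $c\in P$. Maximality also gives, for every box $B'\subset B$,

$$\frac{\mathrm{vol}(Q\cap B')}{\mathrm{vol}(Q)}\le\Big(\frac{\mathrm{vol}(B')}{\mathrm{vol}(B)}\Big)^\theta.\tag{9}$$

Put $\delta=\theta/4$ and fix $i$. Let $Q^+$ and $Q^-$ be the parts of $Q$ in which $x_i$ is within $\delta w_i$ of its upper and lower bound, respectively. Applying (9) to the complementary box gives

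$$\mathrm{vol}(Q^\pm)/\mathrm{vol}(Q)\ge1-(1-\delta)^\theta\ge\theta\delta.$$

Write the side lengths of the bounding box of $Q^\pm$ as $(1-\alpha^\pm_{ij})w_j$. Applying (9) to that box gives $\theta\delta\le\exp(-\theta\sum_j\alpha^\pm_{ij})$. Since $\theta\delta=2\ln d/d\ge1/d$, the numbers $\alpha_{ij}=\alpha^+_{ij}+\alpha^-_{ij}$ satisfy

$$\sum_j\alpha_{ij}\le\frac{2\ln d}\theta=\frac{\theta d}4.\tag{10}$$

Let $j$ be a neighbor of $i$ with $\alpha_{ij}<1/2$. On each of $Q^+$ and $Q^-$, the variable $x_j$ comes within $\alpha_{ij}w_j$ of both its bounds in $B$. So for every pair of signs $s,t$ there is $p\in Q$ with

$$s(p_i-c_i)\ge(1-2\delta)w_i/2,\qquad t(p_j-c_j)\ge(1-2\alpha_{ij})w_j/2.$$

Comparing support functions shows that $P_{ij}$ contains the rectangle centered at $(c_i,c_j)$ with sides $(1-2\delta)w_i$ and $(1-2\alpha_{ij})w_j$. Applying (1) to its two diagonals gives

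$$4e_{ij}(c)\ge r_{ij}w_iw_j,\qquad r_{ij}=(1-2\delta)\max\{0,1-2\alpha_{ij}\}.$$

This inequality is trivial when $\alpha_{ij}\ge1/2$, so it holds for all $nd$ ordered adjacent pairs.

The weights $r_{ij}$ lie in $[0,1]$. By (10), their average is at least $1-2\delta-\theta/2=1-\theta$. Decrease them so that the average is exactly $\rho=1-\theta$. The weighted inequality of arithmetic and geometric means, over ordered adjacent pairs, gives

$$\frac4{|E|}\sum_{ij\in E}e_{ij}(c)\ge\frac1{nd}\sum_{(i,j)}r_{ij}w_iw_j\ge\rho\prod_{(i,j)}(w_iw_j)^{r_{ij}/(\rho nd)}\ge\rho\,\mathrm{vol}(B)^{2/(\rho n)}.$$

The last step uses $r_{ij}\le1$, $w_iw_j\le1$, and the fact that each index occurs in $2d$ ordered pairs. Inequality (8) completes the proof. □

### 5.2. The Number of Leaves

**Theorem 8.** *If $d\ge27$, every $\epsilon$-certificate for (BP) has at least*

$$\left(\frac{1-\theta}{4(\epsilon+\omega)}\right)^{(1-\theta)^2n/2}$$

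*cells. If the signs $a_{ij}$ are independent and uniform, then $\omega\le1/\sqrt d$ with probability at least $1-(2/e)^n$. On that event, for a fixed integer $m\ge2$ and $\epsilon=1/(4m^2)$, the smallest certificate has $m^{(1-o(1))n}$ cells as $d\to\infty$.*

*Proof.* Let $P$ be a cell of positive volume, and take $c$ from Lemma 6. Set $x=c$, and put each $z_{ij}$ on the envelope that lowers the objective. Then

$$f^*-\epsilon|E|\le\mathrm{lb}(P)\le f(c)-\sum_{ij\in E}e_{ij}(c)\le f^*+\omega|E|-\sum_{ij\in E}e_{ij}(c).$$

By Lemma 6,

$$\mathrm{vol}(P)\le\big(4(\epsilon+\omega)/(1-\theta)\big)^{(1-\theta)^2n/2}.$$

The cells cover the cube, which proves the first assertion.

Let $q(u)=\sum_{ij\in E}a_{ij}u_iu_j$. For each $u\in\{-1,1\}^n$, Hoeffding's inequality gives $\Pr(|q(u)|>n\sqrt d)\le2e^{-n}$. The function $q$ is even and multilinear. A union bound over $2^{n-1}$ sign vectors therefore shows that, with probability at least $1-(2/e)^n$,

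$$|q(u)|\le\frac{2|E|}{\sqrt d}\,\|u\|_\infty^2\qquad\forall u\in\mathbb R^n.\tag{11}$$

This implies $\omega\le1/\sqrt d$. As $d\to\infty$, both $\theta$ and $\omega$ then tend to zero, so the lower bound is $m^{(1-o(1))n}$. The grid gives the upper bound $m^n$. □

The root bound of (BP) is $-|E|/4$, so under (11) the root gap is $(1-o(1))|E|/4$. Theorem 8 says that reducing this gap by the factor $m^2$ takes $m^{(1-o(1))n}$ leaves, whether the planar regions are rectangles, triangles or other convex sets.

*Example 3.* The restriction to two-variable inequalities cannot be dropped. Assume (11), fix $m\ge100$, and let $\epsilon=1/(4m^2)$. Put

$$H=\Big\{t\in[0,1]^n\ \Big|\ \sum_it_i\le0.45n\Big\},\qquad s=1.053/m.$$

Use translates of $sH$ as cells, with the rectangular envelopes of their enclosing cubes. At the point with relative coordinates $t\in H$, the term $a_{ij}x_ix_j$ is underestimated by at most

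$$s^2\big(a_{ij}t_it_j+(1-a_{ij})(t_i+t_j)/4\big).$$

By (11), the sum of these errors is at most

$$s^2\Big(q(t-\tfrac14\mathbf 1)-q(\tfrac14\mathbf 1)+\frac d4\sum_it_i\Big)\le s^2\Big(0.225+\frac2{\sqrt d}\Big)|E|,$$

which is at most $\epsilon|E|$ for large $d$.

The density $1.3-0.6t$ on $[0,1]$ has mean $0.45$, and its square has integral $1.03$. By the central limit theorem, the product density gives $H$ probability tending to $1/2$. The Cauchy–Schwarz inequality then gives $\mathrm{vol}(H)\ge1.03^{-n}/5$ for large $n$. By Theorem 3, for large $d$ the cube is covered by at most

$$5\vartheta_n\big(1.03(1+s)/s\big)^n\le(0.99\,m)^n$$

cells. So overlapping cells with one dense inequality achieve an exponential saving that no cover by pairwise cells can achieve.

## 6. Conclusions and Future Directions

The advantage of nonrectangular cells for one bilinear term largely disappears when terms share variables. For two-sided accuracy over the cube, the best possible saving on a complete graph is a factor of two. On a $d$-regular graph it is at most $\exp(O(n\log d/d))$ as $d$ grows, and triangles save nothing beyond the thresholds of Theorem 7. These lower bounds also apply to any graph with a spanning $d$-regular subgraph, since the remaining products can be ignored. For random instances of (BP) with large degree and the tolerance of a fixed grid, even adaptive one-sided branching on pairs leaves the exponential rate unchanged.

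Two questions remain open here. The first is the exact value of $V(G)$ for graphs that are not reversible. The second concerns trees. The savings in (4), Theorem 5 and Example 3 come from covers or tilings, and we do not know how much of them can be obtained by successive hyperplane cuts.

## References

1. F. A. Al-Khayyal and J. E. Falk. Jointly constrained biconvex programming. *Mathematics of Operations Research*, 8:273–286, 1983.
2. D. Atariah, G. Rote, and M. Wintraecken. Optimal triangulation of saddle surfaces. *Beiträge zur Algebra und Geometrie*, 59:113–126, 2018.
3. B. Beach, R. Burlacu, A. Bärmann, L. Hager, and R. Hildebrand. Enhancements of discretization approaches for non-convex mixed-integer quadratically constraint quadratic programming: Part II. arXiv:2302.01164.
4. N. Boland, S. S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink. Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Mathematical Programming*, 162:523–535, 2017.
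5. B. Bollobás and I. Leader. Products of unconditional bodies. In *Geometric Aspects of Functional Analysis*, pages 13–24. Birkhäuser, 1995.
6. R. Burlacu, L. Hager, and R. Hildebrand. Optimal triangulations for piecewise linear approximations of non-convex variable products. arXiv:2604.04026, 2026.
7. J. H. Conway and N. J. A. Sloane. Fast quantizing and decoding algorithms for lattice quantizers and codes. *IEEE Transactions on Information Theory*, 28:227–232, 1982.
8. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20:1893–1901, 1992.
9. D. Galvin and P. Tetali. On weighted graph homomorphisms. In *Graphs, Morphisms and Statistical Physics*, pages 97–104. American Mathematical Society, 2004.
10. J. Kahn. An entropy approach to the hard-core model on bipartite graphs. *Combinatorics, Probability and Computing*, 10:219–237, 2001.
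11. D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.
12. J. Linderoth. A simplicial branch-and-bound algorithm for solving quadratically constrained quadratic programs. *Mathematical Programming*, 103:251–282, 2005.
13. E. Lubetzky and Y. Zhao. On replica symmetry of large deviations in random graphs. *Random Structures & Algorithms*, 47:109–146, 2015.
14. M. Lubin, J. P. Vielma, and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research*, 47:720–749, 2022.
15. G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Mathematical Programming*, 10:147–175, 1976.
16. Q. Ploussard, M. Usis, O. Iwakin, and M. Pavičević. When MILP beats QP: Piecewise-linear reformulations of sequentially coupled bilinear programs. arXiv:2608.27312, 2026.
17. H. Pottmann, R. Krasauskas, B. Hamann, K. Joy, and W. Seibold. On piecewise linear approximation of quadratic functions. *Journal for Geometry and Graphics*, 4(1), 2000.
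18. C. A. Rogers. A note on coverings. *Mathematika*, 4:1–6, 1957.
19. C. A. Rogers and C. Zong. Covering convex bodies by translates of convex bodies. *Mathematika*, 44:215–218, 1997.
20. Y. Zhao. The bipartite swapping trick on graph homomorphisms. *SIAM Journal on Discrete Mathematics*, 25:660–680, 2011.
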